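# The Price of Ignoring the Visit Process in the Joint Model of Survival and Longitudinal Data with Nonparametric Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the joint model leaves out the visit process, on the ground that visits depend only on the observed past. We study what this costs when the mixed model is replaced by an arbitrary distribution of bounded trajectories that are Hölder continuous of order $s\le1$. The errors are normal, the baseline covariates take finitely many values, and the baseline hazard is Hölder continuous. The visit intensity is any measurable function of the observed past that is bounded away from zero and infinity. The answer depends on whether a visit can change the later trajectory.

If it cannot and $s>1/2$, we construct an estimator of the hazard coefficients that is uniformly $\sqrt n$-consistent and asymptotically normal, with an explicit variance estimator. For $s<1/2$ no estimator is uniformly $\sqrt n$-consistent. If visits can change the trajectory, the minimax rate with known error variance is exactly $n^{-s/(2s+1)}$. This is also the minimax rate when visits depend on the unobserved marker, so under feedback ignorability does not improve the rate at all.

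## 1 Introduction

The joint model of Faucett and Thomas (1996) and Wulfsohn and Tsiatis (1997) relates the hazard of an event to the current value of a marker that is measured with error at a few visits. Its likelihood rests on two assumptions (Tsiatis and Davidian, 2004). The first is that the trajectory follows a mixed model with a few random effects. The second is that visits are ignorable: their timing may depend on earlier measurements, but on nothing unobserved. The second assumption is a main attraction of the method, because it spares the analyst a model for the decisions of doctors and patients. The first is usually made for convenience.

With normal random effects, Zeng and Cai (2005) proved that maximum likelihood is efficient. Mohammad, Hirose, Surya and Yao (2021) studied the profile likelihood, in which the baseline hazard is an implicit function, with the aim of finding an explicit score and variance estimator. Tsiatis and Davidian (2001) removed the normality of the random effects but kept a finite-dimensional trajectory. Without a trajectory model, Cao, Churpek, Zeng and Fine (2015) used kernel weights that favour measurements taken close to the event, and obtained rates slower than $\sqrt n$. For recurrent events, Li et al. (2016) and Sun et al. (2021) estimated risk-set averages from the visits of other subjects. They need the covariate to be recorded at the events, and they restrict or model the visit process.

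In this paper neither the trajectory nor the visit process is modelled, and the marker is not recorded at the event. Call the visits *passive* if they only measure the trajectory. They have *feedback* if they can alter it, as when a dose is adjusted after a test. Under assumptions A1–A4 below, the minimax rates for the association parameter are as follows.

| Hölder order | Passive visits | Feedback allowed (error variance known) |
|---|---|---|
| $1/2<s\le1$ | $n^{-1/2}$ (Theorem 2) | $n^{-s/(2s+1)}$ (Theorem 4) |
| $0<s<1/2$ | slower than $n^{-1/2}$ by a power of $n$ (Theorem 3) | $n^{-s/(2s+1)}$ (Theorem 4) |

The positive result holds because, with passive visits, the hazard given the observed history has *mixed* smoothness in the visit times. The smoothness required therefore does not grow with the length of the history. We exploit this with kernel balancing weights, an idea taken from Wong and Chan (2018) and Hirshberg, Maleki and Zubizarreta (2019). These replace the modelled inverse intensities of Lin, Scharfstein and Rosenheck (2004); see also Yiu and Su (2023).

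The lower bounds use random nuisance functions in the manner of Robins and Ritov (1997) and Robins et al. (2009). Under feedback they need a further construction. A small displacement of the trajectory after each visit conceals a change in the association parameter from all later data, except during a short interval.

Section 2 defines the model. Section 3 constructs the estimator for passive visits, and Section 4 gives the minimax results. Section 5 is a discussion. Theorems 2–4 are proved in the Supplementary Materials that follow it.

## 2 Joint Model of Survival and Longitudinal Data

We observe $n$ independent, identically distributed subjects on $[0,1]$. A subject has a baseline covariate $w$ in a finite set $\mathcal W$ that affinely spans $\mathbb R^q$, and a real trajectory $m(t)$. Put $X(t)=(w',m(t))'$ and $\theta=(\gamma',\alpha)'$. Follow-up ends at $T\le1$, through the event, censoring or the end of the study. Let $Y(t)=1\{T\ge t\}$, and let $N$ and $R$ count the event and the visits. At the visit times $t_1<t_2<\cdots$ we record $y_j=m(t_j)+\varepsilon_j$. The observed *state* at time $t$ is
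$$Z(t)=\big(w,\ \{(t_j,y_j):t_j<t\},\ t\big).$$

There is a filtration $(\mathcal F_t)$ to which $X$ and the observations are adapted. Events, visits and censoring never coincide, and their intensities in this filtration are
$$\begin{aligned}
\text{event:}&\quad Y(t)\,\lambda_0(t)\exp\{\theta_0'X(t)\},\\
\text{visit with result in }dy\text{:}&\quad Y(t)\,r(Z(t))\,\phi_\sigma(y-m(t))\,dy,\\
\text{censoring before time }1\text{:}&\quad Y(t)\,r_C(Z(t)).
\end{aligned}\tag{2.1}$$
Here $\phi_\sigma$ is the $N(0,\sigma^2)$ density, and $r$ and $r_C$ are unknown Borel functions. Ignorability is the statement that they depend on $Z(t)$ only.

**Assumptions.** Fix $0<s\le1$ and a constant $L$.

**A1:** $|m(t)|\le L$ and $|m(t)-m(\tilde t)|\le L|t-\tilde t|^s$ for all $t,\tilde t$.

**A2:** $|\theta_0|\le L$, both $\sigma$ and $\lambda_0(t)$ lie in $[1/L,L]$, and $|\lambda_0(t)-\lambda_0(\tilde t)|\le L|t-\tilde t|^s$.

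**A3:** $1/L\le r\le L$ and $0\le r_C\le L$.

**A4:** The eigenvalues of $\int_0^1\operatorname{Cov}\{X(t)\mid T\ge t\}\,dt$ are at least $1/L$.

A4 is the nondegeneracy condition needed even for a fully observed covariate. Let $\mathcal A_s$ be the class of all models satisfying (2.1) and A1–A4. It allows feedback. Let $\mathcal P_s\subset\mathcal A_s$ be the class of *passive* models, those in which the whole path $m$ is $\mathcal F_0$-measurable. As in the usual joint model, the path is then drawn at baseline, but its law $G_w$ given $w$ is unspecified.

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the member of the class. All intensities are bounded, so a subject reaches time 1 without a visit with probability at least $c$.

## 3 Estimation

In this section the model is passive and $s>1/2$. Fix an integer $K\ge2$ and a number $a\in(1/2,s)$, and put $\Theta=\{|\theta|\le L+1\}$. Each subject is used up to the $K$-th visit. All test functions of the state, including the constant $1$, are set to zero on states with $K$ or more visits.

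The sum $\sum_v$ runs over the first $K$ visits of all subjects. For such a visit, $t_v$ is its time, $z_v=Z(t_v)$ is the state just before it, and $x_v=(w',y)'$ contains its result. Define the exposure measures
$$\nu_n(f)=\frac1n\sum_{i=1}^n\int_0^1Y_i(t)f(Z_i(t))\,dt,\qquad \nu(f)=E\,\nu_n(f).$$

### 3.1 The Induced Hazard

For a state $z$ with $k$ visits let
$$W(z,m)=\exp\Big[\sigma^{-2}\sum_{j\le k}\{y_jm(t_j)-m(t_j)^2/2\}-\int_0^t\lambda_0(u)e^{\theta_0'X(u)}du\Big].$$
By (2.1), the Lebesgue density of $\nu$ on $t_1<\dots<t_k<t$ is
$$P(w)\,\varrho(z)\prod_{j\le k}\phi_\sigma(y_j)\int W(z,m)\,dG_w(m).\tag{3.1}$$
Here $\varrho$ is the product of the values of $r$ at the $k$ visits and of $\exp\{-\int_0^t(r+r_C)\}$. It lies in $[c,C]$ and does not involve $m$. Consequently the conditional mean of $e^{\theta'x_v}$ given $z_v=z$ is
$$g_\theta(z)=e^{\gamma'w+\alpha^2\sigma^2/2}\ \frac{\int e^{\alpha m(t)}W(z,m)\,dG_w(m)}{\int W(z,m)\,dG_w(m)}.\tag{3.2}$$
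Write $g=g_{\theta_0}$ and $\lambda=\lambda_0e^{-\alpha_0^2\sigma^2/2}$. The hazard given the observed past, which is the induced hazard of Prentice (1982), equals $\lambda(t)g(Z(t))$.

For a bounded function $f$ of the state put
$$b_f(t;\theta)=E[Y(t)(fg_\theta)(Z(t))],\qquad b_f=b_f(\cdot;\theta_0),\qquad \mu_f=\lambda b_f.$$
Then $E[f(Z(t))\,dN(t)]=\mu_f(t)\,dt$, and
$$u(\theta;f)=\int_0^1\{\mu_f(t)\,b_1(t;\theta)-\mu_1(t)\,b_f(t;\theta)\}\,dt\tag{3.3}$$
vanishes at $\theta_0$. We estimate $\mu_f$ from the events and $b_f(\cdot;\theta)$ from weighted visits.

### 3.2 Balancing Weights

Identify the states having a given $w$ and $k$ visits with a subset of $[0,1]^{2k+1}$, replacing each $y_j$ by $\frac12+\frac1\pi\arctan y_j$. Let $e_0=1$ and $e_j(t)=\sqrt2\cos(\pi jt)$. For a function $F$ on this cube, let $F_{\mathbf j}$ be the coefficients of
$$F^\sharp=F\prod_{j\le k}\exp\{-(1+y_j^2)^{3/4}\}$$
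in the product cosine basis, and put
$$\|F\|_{\mathcal H}^2=\sum_{\mathbf j}F_{\mathbf j}^2\prod_{l}(1+j_l)^{2a}.$$
Let $\mathcal H$ be the direct sum of the resulting Hilbert spaces over $w$ and $k<K$. Since $2a>1$, evaluation at $z$ is continuous on $\mathcal H$. Its squared norm $\mathcal K(z)$ is at most $C\prod_j\exp\{2(1+y_j^2)^{3/4}\}$. The $y_j$ have normal tails, so $\nu(\mathcal K)\le C$.

Write $\|F\|_n^2=n^{-1}\sum_vF(z_v)^2$. The weights are $\omega_v=\hat q(z_v)$, where
$$\hat q=\arg\min_{F\in\mathcal H}\big\{\|F\|_n^2-2\nu_n(F)+n^{-1}\|F\|_{\mathcal H}^2\big\}.\tag{3.4}$$
They are found from one linear system and involve neither $\theta$ nor $\sigma$. The first-order condition is
$$\frac1n\sum_v\omega_vF(z_v)-\nu_n(F)=-\frac1n\langle\hat q,F\rangle_{\mathcal H},\qquad F\in\mathcal H.\tag{3.5}$$

### 3.3 Score Functions

Let $f_1,f_2,\dots$ enumerate the product cosine functions of all the cubes, each set to zero on the other cubes. Take $f=(f_1,\dots,f_p)'$ with $p$ fixed, and let $J=\lceil n^{1/(4a)}\rceil$. For a function $\varphi$ of time define
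$$\hat N_f(\varphi)=\frac1n\sum_i\int\varphi(t)f(Z_i(t))\,dN_i(t),\qquad
\hat B_f(\varphi;\theta)=\frac1n\sum_v\omega_v\varphi(t_v)f(z_v)e^{\theta'x_v},$$
and $\hat\mu_f=\sum_{j\le J}\hat N_f(e_j)e_j$. The score function and the estimator are
$$U_n(\theta)=\frac1n\sum_v\omega_v\,d_v\,e^{\theta'x_v},\qquad d_v=\hat\mu_f(t_v)-f(z_v)\hat\mu_1(t_v),\qquad
\hat\theta_n=\arg\min_{\Theta}|U_n(\theta)|.\tag{3.6}$$
For a function or measure on $[0,1]$ with cosine coefficients $\varphi_j$, write $\|\varphi\|_{\pm a}^2=\sum_j(1+j)^{\pm2a}|\varphi_j|^2$.

**Theorem 1.** *Let $s>1/2$. The following hold uniformly over $\mathcal P_s$ and $\theta\in\Theta$.*

1. *Let $F$ be $1$ or a fixed $f_l$, and let $\partial$ be a fixed partial derivative in $\theta$ of any order, including zero. Then $\partial b_F(\cdot;\theta)$ is bounded and Hölder continuous of order $s$, and*
$$\|\varphi F\,\partial g_\theta\|_{\mathcal H}\le C\|\varphi\|_a$$
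*for every function $\varphi$ of the current time.*
2. *There is $p_0$, depending only on $s,L,K,\mathcal W$ and the enumeration, such that $|u(\theta;f)|\ge c|\theta-\theta_0|$ for $p\ge p_0$.*

**Proof.** *Part 1.* Call a function *regular* if it has the following property. After differencing once in each of any set of time variables, with steps $h_l$, and differentiating once in each of any set of the $y_j$, the result is bounded by $Ce^{C\sum|y_j|}\prod|h_l|^s$. Either set may be empty.

By the product rule for differences and derivatives, products of regular functions are regular. If $F$ is regular and $F\ge ce^{-C\sum|y_j|}$, then $1/F$ is regular. Indeed, a mixed difference and derivative of $1/F$ is a finite sum of products of translates of $1/F$ and of mixed differences and derivatives of $F$, in which each chosen variable is used exactly once.

Formula (3.2) makes sense for unordered times. For each path, $W$ is a product of factors that depend on one pair $(t_j,y_j)$ or on $t$ alone, and each factor is regular by A1–A2. Integration over $G_w$ preserves the bounds, and $W\ge ce^{-C\sum|y_j|}$. Hence $F\partial g_\theta$ is regular. It is also bounded, by (3.2).

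If $F$ is regular, the mixed differences of $F^\sharp$ in the cube coordinates are bounded by $C\prod|h_l|^s$, because the weight absorbs both the exponential growth and the Jacobian. The same is true of its even periodic extension. Apply Parseval's identity to these differences with $h_l=2^{-i_l-1}$. The sum of $F_{\mathbf j}^2$ over a dyadic block $2^{i_l}\le j_l<2^{i_l+1}$ is then at most $C\prod2^{-2si_l}$, where coordinates with $j_l=0$ are not differenced. Since $a<s$, we get $\|F\|_{\mathcal H}\le C$.

The weights $\varpi(\mathbf j)=\prod(1+|j_l|)^{2a}$ satisfy
$$\sup_{\mathbf k}\sum_{\mathbf j}\frac{\varpi(\mathbf k)}{\varpi(\mathbf j)\varpi(\mathbf k-\mathbf j)}<\infty.$$
The Cauchy–Schwarz inequality therefore gives $\|\varphi F\|_{\mathcal H}\le C\|\varphi\|_a\|F\|_{\mathcal H}$, which proves the stated norm bound.

Finally, with probability $1-O(\tilde t-t)$ nothing happens in $[t,\tilde t)$, and then only the last coordinate of the state changes. Boundedness and regularity give the Hölder bound for $\partial b_F$.

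*Part 2.* Suppose the claim is false. Then for each $p$ there are a model and a point $\theta=\theta_0+\rho\mathbf e\in\Theta$, with $\rho>0$ and $|\mathbf e|=1$, such that $|u(\theta;f_l)|\le\rho/p$ for $l\le p$. Put $\bar g=(g_\theta-g)/\rho$ and $\bar b=\{b_1(\cdot;\theta)-b_1\}/\rho$. Then
$$u(\theta;f_l)/\rho=\int f_l\,\lambda\,(g\bar b-\bar gb_1)\,d\nu.$$

The paths allowed by A1 form a compact subset of $C[0,1]$. Along a subsequence, therefore, the $G_w$ converge weakly, and $P(w)$, $\sigma$, $\theta_0$, $\rho$ and $\mathbf e$ converge. We may also assume that $\lambda_0$, $b_1$ and $\bar b$ converge uniformly, and that $\varrho$ converges weak-* in $L^\infty$. Keep the same notation for the limits. They satisfy $\varrho\ge c$ and $b_1\ge c$, and possibly $\rho=0$.

The functions $g$ and $\bar g$ converge pointwise and boundedly, and the factors of (3.1) other than $\varrho$ converge in $L^1$. So the limiting integral is zero for every $l$. It follows that $\bar g/g=\bar b(t)/b_1(t)$ almost everywhere, for each $w$ with $P(w)>0$. By continuity this holds at the states with one visit and $t_1=t$.

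By (3.2), $\bar g/g$ is the mean of $\Phi(\mathbf e'X(t))$ under the law proportional to $e^{\alpha_0m(t)}W\,dG_w$. Here $\Phi(x)=(C_1e^{\rho x}-1)/\rho$ with $C_1>0$ if $\rho>0$, and $\Phi(x)=x+C_2$ if $\rho=0$. The constants do not depend on $w$. Thus, for all $y_1$,
$$\int\{\Phi(\mathbf e'X(t))-\bar b(t)/b_1(t)\}\,e^{\alpha_0m(t)}\,W(z,m)\,dG_w(m)=0.$$
At these states $y_1$ enters only through $e^{y_1m(t)/\sigma^2}$. Uniqueness of Laplace transforms shows that the expression in braces is zero almost surely. Since $\Phi$ is strictly increasing, $\mathbf e'X(t)$ is nonrandom for every $t\in(0,1)$.

On the other hand, A4 and $P(T\ge t)\ge c$ give $\int\operatorname{Var}(\mathbf e'X(t))\,dt\ge c$, and this inequality passes to the limit. This is a contradiction. ∎

### 3.4 Asymptotic Normality

Let $f^\circ=b_1f-b_f$ and $\tau^2(z)=\operatorname{Var}(e^{\theta_0'x_v}\mid z_v=z)$, and let $\dot g$ be the gradient of $g_\theta$ at $\theta_0$. Define
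$$\Gamma=\int\lambda f^\circ\dot g'\,d\nu,\qquad
\Sigma=\int f^\circ f^{\circ\prime}\Big(\lambda g+\frac{\lambda^2\tau^2}{r}\Big)d\nu.$$

To estimate these, put $\hat b_f=\sum_{j\le J}\hat B_f(e_j;\hat\theta_n)e_j$. Let $\hat g$ minimise
$$\frac1n\sum_v\{e^{\hat\theta_n'x_v}-F(z_v)\}^2+n^{-1/2}\|F\|^2_{\mathcal H}$$
over $\mathcal H$, and truncate it to $[0,C_0]$, where $C_0$ bounds $g$ over the class. Set $\hat\Gamma=-\partial U_n(\hat\theta_n)/\partial\theta'$ and
$$\hat\Sigma=\frac1n\sum_i\int(\hat b_1f-\hat b_f)^{\otimes2}dN_i+\frac1n\sum_v\omega_v^2\,d_v^{\otimes2}\{e^{\hat\theta_n'x_v}-\hat g(z_v)\}^2.$$

**Theorem 2.** *Let $s>1/2$ and $p\ge p_0$, with $\sigma$ unknown. Then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_s}P\big(\sqrt n\,|\hat\theta_n-\theta_0|>M\big)=0.$$
*At every member of $\mathcal P_s$,*
$$\sqrt n(\hat\theta_n-\theta_0)=(\Gamma'\Gamma)^{-1}\Gamma'\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1),$$
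*where*
$$\psi=\int f^\circ\Big\{dN-Y\lambda g\,dt-\frac\lambda r\big(e^{\theta_0'x}-g\big)dR\Big\}.$$
*The limit law is $N\{0,(\Gamma'\Gamma)^{-1}\Gamma'\Sigma\Gamma(\Gamma'\Gamma)^{-1}\}$, and $\hat\Gamma$ and $\hat\Sigma$ are consistent.*

## 4 Minimax Rates

Theorem 2 uses two conditions beyond A1–A4: smoothness above $1/2$, and passive visits. Neither can be dropped. Write $\mathcal P_{s,\sigma}$ and $\mathcal A_{s,\sigma}$ for the subclasses with a fixed, known $\sigma\in[1/L,L]$. In this section $L$ is at least a constant depending only on $\mathcal W$. Infima are over all estimators.

**Theorem 3.** *Let $s<1/2$ and $\kappa=\max\{3s/(4s+1),1/4\}$, so that $\kappa<1/2$. For some $c>0$ and all large $n$,*
$$\inf_{\hat\alpha}\sup_{\mathcal P_{s,\sigma}}P\big(|\hat\alpha-\alpha_0|\ge cn^{-\kappa}\big)\ge1/3.$$

Under feedback we use only the events that closely follow a visit. Let $h=1/\lceil n^{1/(2s+1)}\rceil$ and divide $(0,1-h]$ into cells of length $h$. For a visit $v$, let $D_v=1/h$ if its subject has the event in $(t_v,t_v+h]$, and let $D_v=0$ otherwise. With $\iota=(0,\dots,0,1)'$ put
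$$\tilde U_n(\theta)=\frac1{n(n-1)h}\sum_{v,\tilde v}D_v\,(x_v-x_{\tilde v}+\sigma^2\alpha\iota)\,e^{\theta'x_{\tilde v}-\sigma^2\alpha^2/2}.\tag{4.1}$$
The sum is over all ordered pairs of visits made by different subjects in the same cell. This combines the localisation of Cao et al. (2015) with the correction of Nakamura (1992). Let $\tilde\theta_n$ minimise $|\tilde U_n|$ over $\Theta$.

**Theorem 4.** *Let $0<s\le1$. For some $c,C>0$ and all large $n$,*
$$\inf_{\hat\alpha}\sup_{\mathcal A_{s,\sigma}}P\big(|\hat\alpha-\alpha_0|\ge cn^{-s/(2s+1)}\big)\ge1/3,\qquad
\sup_{\mathcal A_{s,\sigma}}E|\tilde\theta_n-\theta_0|^2\le Cn^{-2s/(2s+1)}.$$
*The lower bound holds even if $\lambda_0$ and $\gamma_0$ are known to equal $1$ and $0$, and there is no censoring before time 1. The upper bound holds even if $r$ and $r_C$ are replaced by arbitrary $(\mathcal F_t)$-predictable processes with the bounds in A3.*

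## 5 Discussion

Under A1–A4 with $s>1/2$ and passive visits, inference at the parametric rate needs no model for the trajectory, the visits or the censoring. The estimator involves no implicit hazard function and no integration over random effects. If visits can change the trajectory, the best rate for Lipschitz paths falls from $n^{-1/2}$ to $n^{-1/3}$. A faster rate must then come from further restrictions on the trajectory or the visits, since ignorability alone does not supply it.

Several questions remain open. We do not claim that (3.6) has the smallest possible asymptotic variance. We have not found the exact passive rate for $s\le1/2$, and the upper bound in Theorem 4 uses a known $\sigma$. Assumption A1 excludes unbounded random effects, and A3 excludes a fixed visit schedule.

## Supplementary Materials

### S1 Proof of Theorem 2

**Lemma 1.** *Uniformly over $\mathcal P_s$, $E\{\|\hat q\|_n^2+n^{-1}\|\hat q\|_{\mathcal H}^2\}\le C$. At each fixed model,*
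$$\|\hat q-1/r\|_n^2+n^{-1}\|\hat q\|_{\mathcal H}^2=o_p(1).$$

**Proof.** Let $M_n(F)=n^{-1}\sum_vF(z_v)/r(z_v)-\nu_n(F)$. This is an average of martingale integrals. Summing its variance over an orthonormal basis of $\mathcal H$ gives
$$E\|M_n\|^2=n^{-1}\nu(\mathcal K/r)\le C/n$$
for its norm as a functional on $\mathcal H$. Up to a term free of $F$, the criterion in (3.4) is $\|F-1/r\|_n^2+2M_n(F)+n^{-1}\|F\|_{\mathcal H}^2$. Hence for every $F\in\mathcal H$,
$$\|\hat q-1/r\|_n^2+n^{-1}\|\hat q\|^2_{\mathcal H}\le\|F-1/r\|_n^2+n^{-1}\|F\|_{\mathcal H}^2+2M_n(F)-2M_n(\hat q).\tag{S.1}$$
Take $F=0$ and use $2|M_n(\hat q)|\le2n\|M_n\|^2+\|\hat q\|_{\mathcal H}^2/(2n)$. This proves the first claim.

For the second, we show that $M_n(\hat q)=o_p(1)$. Let $\mathcal C$ and $\mathcal C_n$ be the operators on $\mathcal H$ with quadratic forms $\nu(rF^2)$ and $\|F\|_n^2$. The operator $\mathcal C$ has finite trace. The law of large numbers in the Hilbert–Schmidt space gives $\|\mathcal C_n-\mathcal C\|=o_p(1)$. The element $\tilde q=\hat q/\sqrt n$ is $O_p(1)$ in $\mathcal H$, and
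$$\langle\tilde q,\mathcal C\tilde q\rangle\le n^{-1}\|\hat q\|_n^2+\|\mathcal C_n-\mathcal C\|\,\|\tilde q\|^2_{\mathcal H}=o_p(1).$$

Let $\Pi$ project onto finitely many eigenvectors of $\mathcal C$ with positive eigenvalues. Then $\Pi\tilde q=o_p(1)$. Also $nE\|M_n(I-\Pi)\|^2$ is at most $L^2$ times the sum of the remaining eigenvalues, which can be made arbitrarily small. Therefore $M_n(\hat q)=\sqrt nM_n(\tilde q)=o_p(1)$.

For fixed $F$, the right side of (S.1) now tends to $\nu\{r(F-1/r)^2\}$. This can be made arbitrarily small, because $\mathcal H$ contains the $f_l$ and so is dense in $L^2(\nu)$. ∎

We also use the following conditional bound. Fix $k<K$, and let $\mathcal D_k$ consist of each subject's record up to and including the time of visit $k+1$, or the end of follow-up, without the result of that visit. Problem (3.4) splits over $k$, so the weights of the $(k+1)$-th visits are $\mathcal D_k$-measurable. Given $\mathcal D_k$, the residuals $\partial\{e^{\theta'x_v}-g_\theta(z_v)\}$ of these visits are independent, with mean zero and bounded variance. For $\mathcal D_k$-measurable coefficients $c_v$, summing over these visits,
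$$E\Big[\Big(\sum_vc_v\,\partial\{e^{\theta'x_v}-g_\theta(z_v)\}\Big)^2\Big|\,\mathcal D_k\Big]\le C\sum_vc_v^2.\tag{S.2}$$

**Lemma 2.** *For $F$ and $\partial$ as in Theorem 1, uniformly over $\mathcal P_s$,*
$$E\sup_\Theta\|\partial\hat B_F(\cdot;\theta)-\partial b_F(\cdot;\theta)\|_{-a}^2\le C/n.$$

**Proof.** Fix $\theta$. Applied to $\varphi$, the difference is, by (3.5),
$$\frac1n\sum_v\omega_v\varphi F\,\partial(e^{\theta'x_v}-g_\theta)-\frac1n\langle\hat q,\varphi F\partial g_\theta\rangle_{\mathcal H}+(\nu_n-\nu)(\varphi F\partial g_\theta).$$
At $\varphi=e_j$ the first term has second moment at most $C/n$, by (S.2) and Lemma 1. So does the third, which is a centred average of bounded variables. These bounds can be summed against $(1+j)^{-2a}$. By Theorem 1 the second term has dual norm at most $C\|\hat q\|_{\mathcal H}/n$, and Lemma 1 applies again.

This proves the bound for each $\theta$. The Sobolev inequality on $\Theta$ bounds the squared supremum by the integrated squared norms of finitely many derivatives, which completes the proof. ∎

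**Rate.** The functions $\mu_f$ and $b_f$ are Hölder continuous of order $s$. By the dyadic bound in the proof of Theorem 1, their squared cosine coefficients beyond $J$ sum to $O(J^{-2s})$, and
$$E\|\hat\mu_f-\mu_f\|_a^2\le CJ^{2a+1}/n+CJ^{-2(s-a)}\to0.\tag{S.3}$$
The same holds with $1$ in place of $f$. We have $U_n(\theta)=\hat B_1(\hat\mu_f;\theta)-\hat B_f(\hat\mu_1;\theta)$. By (S.3) and Lemma 2, the derivative of $U_n-u$ tends to zero in probability, uniformly on $\Theta$.

At $\theta_0$, the same results give
$$\hat B_1(\hat\mu_f)=\hat B_1(\mu_f)+\int(\hat\mu_f-\mu_f)b_1\,dt+o_p(n^{-1/2}).$$
Let $P_J$ be the projection onto $e_0,\dots,e_J$. The integral equals
$$\Big\{\hat N_f(P_Jb_1)-\int\mu_fP_Jb_1\,dt\Big\}-\int(\mu_f-P_J\mu_f)(b_1-P_Jb_1)\,dt.$$
The last term is $O(J^{-2s})=o(n^{-1/2})$. Replacing $P_Jb_1$ by $b_1$ in the braces causes an error with mean zero and variance $O(J^{-2s}/n)$. Treat $\hat B_f(\hat\mu_1)$ in the same way. The centring constants cancel, because $\mu_fb_1=\mu_1b_f$. Hence
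$$U_n(\theta_0)=\frac1n\sum_i\int f^\circ dN_i-\frac1n\sum_v\omega_v(\lambda f^\circ)(z_v)e^{\theta_0'x_v}+o_p(n^{-1/2}).\tag{S.4}$$

Since $\nu(\lambda f^\circ g)=0$, the first term is a centred average of bounded variables, and the second is $O_p(n^{-1/2})$ by Lemma 2. All these bounds are uniform over $\mathcal P_s$. By Theorem 1 and the definition of $\hat\theta_n$,
$$c|\hat\theta_n-\theta_0|\le|u(\hat\theta_n;f)|\le2|U_n(\theta_0)|+o_p(1)|\hat\theta_n-\theta_0|.$$
This proves the uniform rate.

**Normality.** Fix the model, and write $e^{\theta_0'x_v}=g+(e^{\theta_0'x_v}-g)$ in (S.4). The function $\lambda f^\circ g=\mu_1fg-\mu_fg$ has its components in $\mathcal H$. By (3.5) and Lemma 1, its weighted average is $\nu_n(\lambda f^\circ g)+o_p(n^{-1/2})$. In the residual part, (S.2) and Lemma 1 allow us to replace $\omega_v$ by $1/r(z_v)$ with error $o_p(n^{-1/2})$. Thus
$$U_n(\theta_0)=n^{-1}\sum_i\psi_i+o_p(n^{-1/2}).$$

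The event and visit parts of $\psi$ are orthogonal martingales, so $\operatorname{Var}\psi=\Sigma$. Since $u(\theta;f)=-\nu(\lambda f^\circ g_\theta)$, its derivative at $\theta_0$ is $-\Gamma$, which has full column rank by Theorem 1. The first-order condition for (3.6) and a Taylor expansion give the stated representation and limit.

**Variance estimator.** Consistency of $\hat\Gamma$ follows from the uniform convergence of the derivative. We have $\|P_J\varphi\|_\infty\le CJ^{a+1/2}\|\varphi\|_{-a}$ and $J^{a+1/2}=o(\sqrt n)$. So $\hat b_f$ and $\hat b_1$ converge uniformly, which settles the first sum in $\hat\Sigma$. By (S.3), $d_v=-(\lambda f^\circ)(z_v)+o_p(1)$ uniformly in $v$.

The functional $F\mapsto n^{-1}\sum_vF(z_v)\{e^{\theta_0'x_v}-g(z_v)\}$ has norm $\epsilon_n=O_p(n^{-1/2})$ on $\mathcal H$, by (S.2). Comparing the ridge criterion at its minimiser and at $g$ gives, before truncation,
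$$\|\hat g-g\|_n^2\le n^{-1/2}\|g\|^2_{\mathcal H}+\sqrt n\,\epsilon_n^2+2\epsilon_n\|g\|_{\mathcal H}+o_p(1)\|\hat g-g\|_n.$$
So $\|\hat g-g\|_n=o_p(1)$, and truncation preserves this. Conditioning on each $\mathcal D_k$ and using Lemma 1 gives
$$n^{-1}\sum_v\{\omega_v-1/r(z_v)\}^2e^{C|x_v|}=o_p(1).$$
In the second sum of $\hat\Sigma$ we may therefore replace, in turn, $\omega_v$, $d_v$, $\hat\theta_n$ and $\hat g$ by their limits. The law of large numbers finishes the proof. ∎

### S2 Proof of Theorem 3

Both lower bounds use Le Cam's argument. Suppose two mixtures of $n$-sample laws are within $1/3$ in total variation, that $\alpha$ is constant within each mixture, and that its two values differ by at least $\Delta$. Then every estimator errs by at least $\Delta/2$, with probability at least $1/3$, under some component. In both constructions $\lambda_0=1$, $\gamma=0$, there is no censoring before time 1, and $w$ is uniform on $\mathcal W$ and independent of everything else.

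The classes increase as $s$ decreases, so assume $1/8\le s<1/2$. Divide $[0,1]$ into equal cells of length $h\asymp n^{-(2+2s)/(4s+1)}$, and put $\eta=nh\to0$. Let $\Delta=c_1(\eta h)^s\asymp c_1n^{-\kappa}$ with $c_1$ small. Let $B(t)$ vanish at the cell boundaries, rise linearly to 1 within distance $\eta h$ of them, and equal 1 elsewhere.

Give each cell a sign, and let $\xi(t)$ be the sign of the cell containing $t$. Each subject has a variable $b$ uniform on $[1,2]$. For $|\vartheta|\le\Delta$ set
$$r=1+\xi(t)/2,\qquad m(t)=b\big[1+\vartheta\{\xi(t)B(t)-1/2\}\big],\qquad\alpha=(1-\vartheta/2)^{-1}.$$
The hazard is then $\exp\{b(1+\alpha\vartheta\xi B)\}$. The paths have Hölder constant at most 4, and A4 holds because $b$ is nondegenerate and survival probabilities are bounded below. So every choice of signs gives a member of $\mathcal P_{s,\sigma}$. The values of $\alpha$ at $\vartheta=\pm\Delta$ differ by at least $\Delta$.

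Let $Q_\vartheta$ be the joint law of the sample and all the $b_i$ when the signs are independent and uniform. We bound $\mathrm{KL}(Q_\vartheta\|Q_0)$ by the chain rule over successive cells. Condition on the $b_i$ and on the data before a given cell. The sign $\xi$ of that cell is still uniform.

Let $\Lambda_\vartheta$ be the likelihood ratio of $\vartheta$ to $0$ for the data in the cell, given $\xi$. With $\varepsilon=y-b$, its derivative at $0$ is
$$\ell=\sum_{\text{visits}}\frac{b(\xi B-1/2)\varepsilon}{\sigma^2}+\sum_{\text{events}}b\xi B-\sum_i\int_{\text{cell}}Y_ib_ie^{b_i}\xi B\,dt.$$
The last term is $O(\eta)$. Let $V$ be the sum of $\eta$, the number of events and $\sum_{\text{visits}}(1+|\varepsilon|)$. The first two derivatives of $\log\Lambda_\vartheta$ are bounded by $CV$, so
$$|\Lambda_\vartheta-1-\vartheta\ell|\le C\vartheta^2Ve^{CV}.$$
The number of jumps in the cell is dominated by a Poisson variable with mean $C\eta$. Hence $E_0(\Lambda_\vartheta-1-\vartheta\ell)^2\le C\vartheta^4\eta$.

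Under $Q_0$, the posterior probability of $\xi$ is proportional to $(1+\xi/2)^{\#\text{visits}}e^{O(\eta)}$. There are three cases.

- If the cell contains no visit and at most one event, then $E_0(\xi\mid\text{data})=O(\eta)$, and so $E_0(\ell\mid\text{data})=O(\eta)$.
- If it contains one visit and no event, then $E_0(\xi\mid\text{data})=1/2+O(\eta)$. So $|E_0(\ell\mid\text{data})|\le C(1+|\varepsilon|)(\eta+1\{B<1\})$. A visit with $B<1$ has probability $O(\eta^2)$.
- If it contains two or more jumps, use $|\ell|\le CV$. The expectation of $V^2$ on this set is $O(\eta^2)$.

The likelihood ratio of the mixtures over $\xi$ is $E_0(\Lambda_\vartheta\mid\text{data})$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is therefore at most $C(\vartheta^2\eta^2+\vartheta^4\eta)$. Summing over the $1/h$ cells gives
$$\mathrm{KL}(Q_{\pm\Delta}\|Q_0)\le C(n^2h\Delta^2+n\Delta^4)\le Cc_1^2.$$
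By Pinsker's inequality, $Q_\Delta$ and $Q_{-\Delta}$ are within $1/3$ for small $c_1$. ∎

### S3 Proof of Theorem 4

**Upper bound.** Only the bounds on the visit and censoring intensities are used here. By A1–A3, at a visit,
$$E(D_v\mid\mathcal F_{t_v})=\lambda_0(t_v)e^{\theta_0'X(t_v)}+O(h^s).$$
Given the past of the visit, $x_v$ has mean $X(t_v)$. Also $e^{\theta'x_v-\sigma^2\alpha^2/2}$ has mean $e^{\theta'X(t_v)}$, and its product with $x_v-\sigma^2\alpha\iota$ has mean $X(t_v)e^{\theta'X(t_v)}$.

For a cell $I$, let $\lambda_I$ be the value of $\lambda_0$ at its left end. Let $\mathsf m_I(A)$ be $1/h$ times the expected number of a subject's visits in $I$ with $X(t_v)\in A$. Then $E\tilde U_n=\tilde u+O(h^s)$, where
$$\tilde u(\theta)=h\sum_I\lambda_I\iint(X-\tilde X)e^{\theta_0'X+\theta'\tilde X}\,\mathsf m_I(dX)\,\mathsf m_I(d\tilde X).$$

By symmetry $\tilde u(\theta_0)=0$. Put $\mathbf d=\theta-\theta_0$. Symmetrising the integrand gives
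$$\begin{aligned}
-\mathbf d'\tilde u(\theta)&=\frac h2\sum_I\lambda_I\iint e^{\theta_0'(X+\tilde X)}\,\mathbf d'(\tilde X-X)\,(e^{\mathbf d'\tilde X}-e^{\mathbf d'X})\,d\mathsf m_I\,d\mathsf m_I\\
&\ge ch\sum_I\min_{x\in\mathbb R}\int(\mathbf d'X-x)^2d\mathsf m_I
\ \ge\ c\int_0^{1-h}\operatorname{Var}\{\mathbf d'X(t)\mid T\ge t\}\,dt.
\end{aligned}$$
Here we used that $X$ is bounded, and that the visit intensity and $P(T\ge t)$ are bounded below. By A4, $|\tilde u(\theta)|\ge c|\theta-\theta_0|$ for large $n$.

The statistic (4.1) is a U-statistic of order two. For one subject let $S=\sum D_v(1+|x_v|)$, summed over all its visits. Expand $S^2$ and condition at the later visit of each pair. This gives $ES^2\le C/h$. For a single cell, the contribution to $S$ has mean $O(h)$, and the sum of $e^{C|x_v|}$ has first and second moments $O(h)$. It follows that the two projections of the kernel have second moments $O(1/h)$ and $O(1)$.

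A subject's visits with $D_v\ne0$ lie in at most two cells, so the kernel itself has second moment $O(h^{-2}\cdot h^{-1}\cdot h)=O(h^{-2})$. Hence
$$E|\tilde U_n-\tilde u|^2\le C\{h^{2s}+(nh)^{-1}+(nh)^{-2}\}\le Ch^{2s}.$$
The same bounds hold for derivatives in $\theta$, so the Sobolev inequality extends them to the supremum over $\Theta$. Finally,
$$c|\tilde\theta_n-\theta_0|\le|\tilde u(\tilde\theta_n)|\le2\sup_\Theta|\tilde U_n-\tilde u|.$$

**Lower bound.** Let $\Delta=c_1n^{-s/(2s+1)}$. We first build two auxiliary models, with $\alpha=1$ and $\alpha=1+\Delta$, in which visits depend on the unobserved marker. Step 5 turns them into mixtures of ignorable models.

In both models, $m=0$ and the visit intensity is 1 until the first visit. Afterwards
$$m(t)=\zeta\,\xi(t),\qquad\zeta=t-t_1,\qquad\xi(t)\in[1,2],$$
and $\xi(t_1)=U$ is an independent uniform variable on $[1,2]$. Put $r_0(t,\xi)=9-e^{\zeta\xi}$.

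*Step 1: model 0.* Let $\alpha=1$ and $\xi(t)=U$, and let the visit intensity be $r_0(t,U)$. The event and visit intensities add up to 9 whatever $U$ is. The conditional density $\pi$ of $U$ given the state is therefore constant between visits. After $k\ge1$ visits,
$$\pi(\xi)\propto\prod_{j=2}^kr_0(t_j,\xi)\,\phi_\sigma\{y_j-(t_j-t_1)\xi\}.\tag{S.5}$$
For a suitable constant $C_\sigma\ge1$,
$$1/A\le\pi\le A,\qquad A=A_k=\exp\Big\{C_\sigma\sum_{j\le k}(1+|y_j|)\Big\}\ge e^k.$$
The visit intensity is bounded and the errors are normal. Comparison with a compound Poisson process gives
$$E_0\sum_kA_k^{\,l}\le C_l\quad\text{for every }l\ge1.\tag{S.6}$$

*Step 2: model 1.* Let $\alpha=1+\Delta$. After the $k$-th visit, compute $\pi$ from (S.5), and put $\beta(\xi)=\xi-\int\xi\pi$ and
$$\eta(t)=\frac{\int(e^{\zeta\xi}-e^{\alpha\zeta\xi})\,\pi\,d\xi}{\int\beta\,e^{\alpha\zeta\xi}\,\pi\,d\xi}.$$
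Divide numerator and denominator by $\zeta$. The numerator and its time derivative become $O(\Delta)$. The denominator becomes the covariance under $\pi$ of $\xi$ and $(e^{\alpha\zeta\xi}-1)/\zeta$. This has a bounded time derivative and is at least $\operatorname{Var}_\pi\xi\ge1/(12A)$. Thus
$$|\eta|+|\dot\eta|\le C\Delta A^2.$$

Call the history *exceptional* if $\Delta A^4>c_2$, where $c_2\le1$ is small enough that $|\eta|\le1/2$ otherwise. Once the history is exceptional, freeze $\xi$ and use the visit intensity $r_0$. For other histories put
$$h_k=(\Delta A^4)^{1/s},\qquad\chi(t)=\min\{(t-t_k)/h_k,1\},\qquad\pi_t=(1+\chi\eta\beta)\,\pi,$$
and use the visit intensity $r_1=r_0/(1+\chi\eta\beta)$. Let $\kappa_t=r_1+e^{\alpha\zeta\xi}$ be the total intensity, and $\bar\kappa_t=\int\kappa_t\pi_t\,d\xi$. Let $\xi(t)$ solve $\dot\xi=\mathsf v(t,\xi)$, where
$$\mathsf v(t,\xi)=-\frac1{\pi_t(\xi)}\int_1^\xi\big\{\partial_t\pi_t+(\kappa_t-\bar\kappa_t)\pi_t\big\}.\tag{S.7}$$
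This velocity is smooth in $\xi$ and vanishes at $\xi=1$ and $\xi=2$. So its flow preserves $[1,2]$.

Up to the first exceptional history, $\pi_t$ is the conditional density of $\xi(t)$ given the state. Between visits this holds because (S.7) says that $\pi_t$ solves the forward equation
$$\partial_t\pi_t+\partial_\xi(\mathsf v\pi_t)=-(\kappa_t-\bar\kappa_t)\pi_t,$$
and the method of characteristics gives uniqueness. At a visit, Bayes' rule gives a density proportional to $r_1\pi_t\phi_\sigma=r_0\pi\phi_\sigma$. This is the next density in (S.5). It is also the required starting value of $\pi_t$, since $\chi$ restarts at zero.

*Step 3: the paths are Hölder continuous.* We have $\kappa_t=9+O(\Delta+|\eta|)$ and $\pi_t\ge1/(2A)$. So (S.7) gives $|\mathsf v|\le C\Delta A^3(\dot\chi+1)$. Over a period of length $\ell\le1$ between visits $k$ and $k+1$, the change in $\xi$ is at most
$$C\Delta A^3\{\min(\ell/h_k,1)+\ell\}\le C\Delta A^3(\ell/h_k)^s=C\ell^s/A\le Ce^{-k}\ell^s.$$
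The path is continuous at visits. Summing over $k$ shows that $\xi$, and hence $m$, is Hölder continuous of order $s$ with an absolute constant.

*Step 4: the observed laws are close.* Stop each record at its first exceptional history. Since $r_1\pi_t=r_0\pi$, the observed intensity of a visit with result $y$ is exactly the same in the two models. Both observed event intensities are at least 1. By the choice of $\eta$, their difference is
$$\int e^{\alpha\zeta\xi}\pi_t-\int e^{\zeta\xi}\pi=(1-\chi)\int(e^{\alpha\zeta\xi}-e^{\zeta\xi})\pi.$$
This is $O(\Delta)$, and it is zero once $t-t_k\ge h_k$. By (S.6), the Kullback–Leibler divergence between the stopped records of one subject is at most
$$C\Delta^2E_0\sum_kh_k\le C\Delta^{2+1/s}=Cc_1^{2+1/s}/n.$$
By (S.6) and Markov's inequality, an exceptional history has probability $o(1/n)$ in model 0. For small $c_1$ and large $n$, Pinsker's inequality shows that the laws of the two complete samples are within $1/6$ in total variation.

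*Step 5: ignorable models.* Divide $[0,1]$ into $n^3$ equal cells and fix $\mathbf u\in[1,2]^{n^3}$. In model $j\in\{0,1\}$, replace $U$ by the entry of $\mathbf u$ for the cell containing $t_1$. Call the result $P_{j,\mathbf u}$. Now $\xi(t)$ is a Borel function of the observed state, and hence so is the visit intensity. Thus (2.1) holds in the observed filtration.

Assumptions A1–A3 hold by construction. For A4, let $t\ge1/2$. With probability at least $c$ a subject is at risk and has had no visit, so that $m(t)=0$. With probability at least $c$ a subject is at risk and $t_1\le1/4$, so that $m(t)\ge1/4$. Hence $\operatorname{Var}\{m(t)\mid T\ge t\}\ge c$. Since $w$ is independent of the rest, $P_{j,\mathbf u}\in\mathcal A_{s,\sigma}$ for every $\mathbf u$.

Draw the entries of $\mathbf u$ independently and uniformly. The first visit times do not depend on $\mathbf u$, and they fall in distinct cells with probability at least $1-1/n$. In that case the subjects receive independent uniform values of $U$. The mixture of the laws $P_{j,\mathbf u}^n$ is therefore within $1/n$ of the sample law of model $j$. The two mixtures are within $1/6+2/n$ of each other, and Le Cam's argument completes the proof. ∎

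## References

Cao, H., Churpek, M. M., Zeng, D. and Fine, J. P. (2015). Analysis of the proportional hazards model with sparse longitudinal covariates. *J. Amer. Statist. Assoc.* **110**, 1187–1196.

Faucett, C. L. and Thomas, D. C. (1996). Simultaneously modelling censored survival data and repeatedly measured covariates: a Gibbs sampling approach. *Statist. Med.* **15**, 1663–1685.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Li, S., Sun, Y., Huang, C.-Y., Follmann, D. A. and Krause, R. (2016). Recurrent event data analysis with intermittently observed time-varying covariates. *Statist. Med.* **35**, 3049–3065.

Lin, H., Scharfstein, D. O. and Rosenheck, R. A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *J. R. Statist. Soc. B* **66**, 791–813.

Mohammad, K. A., Hirose, Y., Surya, B. and Yao, Y. (2021). Efficient estimation for the joint model of survival and longitudinal data. arXiv:2106.04142.

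Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics* **48**, 829–838.

Prentice, R. L. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. *Biometrika* **69**, 331–342.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

Sun, Y., McCulloch, C. E., Marr, K. A. and Huang, C.-Y. (2021). Recurrent events analysis with data collected at informative clinical visits in electronic health records. *J. Amer. Statist. Assoc.* **116**, 594–604.

Tsiatis, A. A. and Davidian, M. (2001). A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. *Biometrika* **88**, 447–458.

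Tsiatis, A. A. and Davidian, M. (2004). Joint modeling of longitudinal and time-to-event data: an overview. *Statist. Sinica* **14**, 809–834.

Wong, R. K. W. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* **105**, 199–213.

Wulfsohn, M. S. and Tsiatis, A. A. (1997). A joint model for survival and longitudinal data measured with error. *Biometrics* **53**, 330–339.

Yiu, S. and Su, L. (2023). Accommodating informative visit times for analysing irregular longitudinal data: a sensitivity analysis approach with balancing weights estimators. arXiv:2305.16018.

Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. *Ann. Statist.* **33**, 2132–2163.
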